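# RECONSTRUCTION OF SPARSE LEGENDRE AND JACOBI POLYNOMIALS IN TIME NEARLY LINEAR IN THE SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized pursuit method that computes a near-best $s$-term approximation by Jacobi polynomials of degree less than $n$. The parameters $\alpha,\beta>-1$ are fixed, so Legendre and Chebyshev polynomials are included. For each given square integrable $f$, with probability at least $1-\delta$, the error is at most $1+\varepsilon$ times the best $s$-term error plus $\delta\|f\|$. The numbers of samples and of real arithmetic operations, with special functions at unit cost, are at most $s\varepsilon^{-2}$ times a power of $\log(n/(\varepsilon\delta))$. Neither separation of the degrees nor a small noise level is assumed. The result covers tensor products in any fixed dimension, and the discrete Jacobi transform when the Gauss nodes and weights can be read. For Hermite and Laguerre polynomials we prove that such a guarantee requires at least a constant times $s^2$ samples when $s$ is large and $n\ge s^3$.

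*Mathematics subject classification:* 41A10, 42C10, 65D15, 65T50, 68W20.
*Key words:* Sparse polynomial, Legendre polynomial, Jacobi transform, Sparse Fourier transform, Sublinear-time algorithm.

## 1. Introduction

Let $\{p_j\}_{j\in\Lambda}$ be real polynomials that are orthonormal with respect to a measure $\nu$. In one variable, $\Lambda=\{0,\dots,n-1\}$. A function $f\in L^2(\nu)$ has the coefficients

$$c_j(f)=\int f\,p_j\,d\nu,\qquad j\in\Lambda. \tag{1.1}$$

When $n$ is too large for all of them to be computed, one looks for a few terms that represent $f$ well. Write $\Sigma_s$ for the set of combinations of at most $s$ of the $p_j$, and put

$$\sigma_s(f)=\min_{g\in\Sigma_s}\|f-g\|,$$

where $\|\cdot\|$ is the norm of $L^2(\nu)$. The task is to find, from values of $f$, a polynomial $g\in\Sigma_s$ with

$$\|f-g\|\le(1+\varepsilon)\,\sigma_s(f)+\delta\|f\|. \tag{1.2}$$

The answer has only $s$ terms, so one would like both the number of samples and the running time to be about $s$.

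Feng, Huang, Lai and Shen [1] reconstruct sparse Legendre, Chebyshev and trigonometric polynomials by quasi-orthogonal matching pursuit. Their coherence condition needs at least on the order of $s^2$ samples, and each iteration examines all pairs of the $n$ basis functions. Rauhut and Ward [2] showed that $s\operatorname{polylog}n$ samples suffice for Legendre polynomials, with a decoder whose running time is polynomial in $n$.

For trigonometric polynomials, sparse Fourier transforms run in time $s\operatorname{polylog}n$ [3, 4, 5], and the Chebyshev case reduces to them. Less is known for the Legendre system and the other Jacobi systems.

- The Prony method of Peter, Plonka and Roşca [6] uses derivatives and assumes exact sparsity.
- Hu, Iwen and Kim [7] pass from Legendre expansions to a sparse Fourier transform. Their support recovery guarantee covers a restricted class of coefficient vectors.
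- Gilbert, Gu, Ré, Rudra and Wootters [8] treat discrete Jacobi transforms in time $\operatorname{poly}(s\log n)$, after $\operatorname{poly}(n)$ preprocessing. They assume well separated degrees and small noise. They leave open arbitrary supports and a cost comparable to that of the sparse Fourier transform.
- Choi, Iwen and Volkmer [9] treat bounded product bases. Up to logarithms and factors depending on the dimension and the basis, they use $s^3$ samples and time $s^5+s^3n$.

We show that (1.2) can be achieved for every Jacobi system, with arbitrary supports and arbitrary noise. In a fixed number $d$ of variables, the method uses

$$O(s\varepsilon^{-2}L^{2d+4})\ \text{samples and}\ O(s\varepsilon^{-2}L^{7d+6})\ \text{operations},\qquad L=\log\frac{n}{\varepsilon\delta}. \tag{1.3}$$

The guarantee holds for each given $f$ with probability at least $1-\delta$, in the computational model of Section 2.2. This settles the two questions of [8] just mentioned, up to logarithmic factors. We call the method Windowed Fourier Pursuit (WFP).

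**Algorithm 1.1.** Windowed Fourier Pursuit (WFP)

**Input:** access to values of $f$, degree bound $n$, sparsity $s$, tolerances $\varepsilon,\delta$

**Initialization:** $g=0$

**repeat** $\lceil\log_2(2/\delta)\rceil$ times

1. In each dyadic window, draw fresh sample points along random arithmetic progressions.
2. Evaluate the residual $h=f-g$ at these points.
3. Multiply the residual by each amplitude of Lemma 3.2, and estimate the large Fourier coefficients of each product.
4. Combine the estimates by (3.9) into a sparse approximation $z$ of $c(h)$.
5. Replace $g$ by the polynomial given by the $s$ entries of $c(g)+z$ of largest modulus.

**end repeat**

**Output:** $g$

The obstacle identified in [8] is that sparse Fourier transforms permute the frequencies at random, and no such permutation of Jacobi degrees is known. We avoid it by writing each Jacobi coefficient as a combination, with bounded total weight, of Fourier coefficients of a few auxiliary signals. Those signals need not be sparse, even when $f$ is. However, we only need each of their coefficients to within about $\|h\|/\sqrt s$, since the outer iteration supplies the remaining accuracy. The same representation evaluates the residual quickly.

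Several ingredients come from earlier work. Products of smooth amplitudes and Fourier kernels underlie the dense fast transforms of Hale and Townsend [10] and of Bremer and Yang [11]. Lemma 3.1 uses the classical contour method of Stieltjes and Darboux (see [12]). Lemma 3.3 adapts the hashing and location steps of [3, 4], and evaluating a residual by nonuniform FFTs goes back to [3]. The outer loop is iterative hard thresholding [13].

Section 2 fixes the setting and the sampling rule. Section 3 proves (1.2) and (1.3). Section 4 shows that no such result holds for Hermite or Laguerre polynomials, the two classical families not treated in [8].

## 2. Preliminaries

The letters $C,c$ and the constants in $O(\cdot)$ are positive and depend only on $\alpha,\beta,d$, unless stated otherwise. We write $e(t)=\exp(2\pi\mathrm it)$ and assume $n\ge2$.

### 2.1. The Jacobi orthogonal system

Fix $\alpha,\beta>-1$. Let $P_j=P_j^{(\alpha,\beta)}$ be the Jacobi polynomials, and let $p_j=\gamma_jP_j$ be orthonormal for the weight $w(x)=(1-x)^\alpha(1+x)^\beta$ on $[-1,1]$. The Legendre case is $\alpha=\beta=0$.

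We treat two choices of $\nu$ together:

- the *continuous model*, $d\nu=w(x)\,dx$;
- the *discrete model*, where $\nu=\sum_{i=1}^nw_i\delta_{x_i}$ is the $n$-point Gauss rule for $w$.

In both models $p_0,\dots,p_{n-1}$ are orthonormal. In Sections 2 and 3 we substitute $x=\cos\theta$ and regard $\nu$, $f$ and $p_j$ as defined on $[0,\pi]$.

The following facts are in Szegő [12, Chapter 4]. First,

$$\gamma_j\le C(j+1)^{1/2},\qquad P_j(1)\le C(j+1)^\alpha,\qquad P_j^{(\alpha,\beta)}(-x)=(-1)^jP_j^{(\beta,\alpha)}(x). \tag{2.1}$$

Second, with $(t)_r=t(t+1)\cdots(t+r-1)$,

$$P_j(\cos\theta)=P_j(1)\sum_{r=0}^{j}\frac{(-j)_r(j+\alpha+\beta+1)_r}{(\alpha+1)_r\,r!}\,\sin^{2r}\frac\theta2. \tag{2.2}$$

Third, for small $|\zeta|$ and $R=(1-2x\zeta+\zeta^2)^{1/2}$,

$$\sum_{j\ge0}P_j(x)\zeta^j=G(\zeta):=2^{\alpha+\beta}R^{-1}(1-\zeta+R)^{-\alpha}(1+\zeta+R)^{-\beta}. \tag{2.3}$$

By [12, Theorem 8.9.1], the angles $\theta_1<\dots<\theta_n$ of the Gauss nodes satisfy

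$$\theta_i=\pi i/n+O(1/n)\quad\text{uniformly in } i. \tag{2.4}$$

**Lemma 2.1.** *In both models, an interval $E\subset[0,\pi/2]$ of length at most $1/n$ that contains $\theta$ satisfies $\nu(E)\le Cn^{-1}(\theta+1/n)^{2\alpha+1}$. The mirror statement, with $\beta$ in place of $\alpha$, holds on $[\pi/2,\pi]$.*

*Proof.* We may assume that $n$ is large. On $[0,3\pi/4]$ the continuous measure has density comparable to $\theta^{2\alpha+1}$. Integration gives the bound for the continuous mass of any $O(1/n)$-neighborhood of $\theta$.

By the Chebyshev–Markov–Stieltjes theorem [12, Theorem 3.41.1], the Gauss weights are the continuous masses of disjoint intervals, the $i$th of which lies in $[\theta_{i-1},\theta_{i+1}]$. Here $\theta_0=0$ and $\theta_{n+1}=\pi$. By (2.4), the intervals belonging to nodes in $E$ lie in an $O(1/n)$-neighborhood of $\theta$. □

### 2.2. Tensor products and the computational model

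In $d$ variables we take $\Lambda=\{0,\dots,n-1\}^d$ and $p_j(\theta)=\prod_{l=1}^dp_{j_l}(\theta_l)$. The product measure is again denoted by $\nu$.

We count operations on exact real and complex numbers. Arithmetic, comparison, rounding, random number generation, elementary functions and the gamma function have unit cost. All integer indices and moduli will have $O(L)$ bits.

We also charge unit cost for computing the $\nu$-mass of an interval of length at most $1/n$, and for drawing a point from $\nu$ restricted to it. For the Legendre weight both tasks are elementary. For other continuous weights they amount to evaluating the incomplete beta function and its inverse. In the discrete model we assume read access to the nodes and weights, and by (2.4) both tasks then need $O(1)$ reads. Nothing else is precomputed.

### 2.3. Windows and sampling

Let $\kappa=\lceil\log_2n\rceil$. The *left windows* are

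$$[0,\pi2^{-\kappa-1}]\quad\text{and}\quad(\pi2^{-l-1},\pi2^{-l}],\qquad l=1,\dots,\kappa.$$

The *right windows* are their mirror images about $\pi/2$, with the point $\pi/2$ removed. Together they partition $[0,\pi]$. Put $m_I=|I|^{2\alpha+2}$ for a left window and $m_I=|I|^{2\beta+2}$ for a right window.

Divide a window $I$, with left endpoint $t_I$, into $n_I=\lceil n|I|\rceil\le n$ equal cells $E_0,\dots,E_{n_I-1}$, numbered from the left. On a left window, $\theta+1/n$ is comparable to $|I|$. Hence Lemma 2.1 and its mirror statement give $\nu(E_i)\le Cm_I/n_I$.

Let $q\ge n$ be a prime, and identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Assign the *label* $y\in\mathbb Z_q$ to the cell with index $i=\lfloor n_Iy/q\rfloor$. This cell receives $q_i\ge q/(2n_I)$ labels.

To *sample at $y$*, draw $\theta$ from the normalized restriction of $\nu$ to $E_i$, and give it the weight $\omega(y)=q\,\nu(E_i)/q_i$. If $\nu(E_i)=0$, the weight is zero and no value of $f$ is requested.

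We call $(y,\theta)$ *admissible* if $\theta$ lies in the cell of $y$. In that case

$$\theta=t_I+|I|\,y/q+\rho/n\quad\text{with }|\rho|\le1. \tag{2.5}$$

In $d$ variables a window is a product of $d$ such intervals, and labels lie in $\mathbb Z_q^d$. The coordinates are sampled independently, and $m_I$ and $\omega$ are the corresponding products. There are $n_w=(2\kappa+2)^d$ windows. For uniform $y$ and any integrable $\varphi$,

$$\mathbb E\,[\omega(y)\varphi(\theta)]=\int_I\varphi\,d\nu,\qquad 0\le\omega(y)\le Cm_I. \tag{2.6}$$

## 3. Reconstruction of Sparse Jacobi Polynomials via the WFP Method

We first represent the polynomials on a window by Fourier characters. We then estimate Fourier coefficients, convert the estimates into Jacobi coefficients, and analyze the iteration.

### 3.1. Fourier representation on a window

Put $a=|\alpha|+|\beta|$, $M_0=\lceil4a\rceil+1$ and

$$W(\theta)=\theta^{-\alpha-1/2}(\pi-\theta)^{-\beta-1/2}.$$

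**Lemma 3.1.** *There is a function $D(u,\theta)$, computable in $O(1)$ operations, with the following property. Let $j\ge M\ge M_0$ and $\ell\ge1$ be integers, let $1/M\le\theta\le\pi-1/M$, and put $u_i=e^{i/\ell}/M$ for $i\in\mathbb Z$. Then*

$$\big|u_ie^{-Mu_i}D(u_i,\theta)\big|\le CM^{-1/2}W(\theta)\,e^{-|i|/(2\ell)} \tag{3.1}$$

*and*

$$\Big|P_j(\cos\theta)-\operatorname{Re}\Big(\frac{e^{-\mathrm ij\theta}}{\ell}\sum_{|i|\le\ell^2}u_ie^{-ju_i}D(u_i,\theta)\Big)\Big|\le Ce^{-\ell/2}M^{-1/2}W(\theta). \tag{3.2}$$

*Proof. Step 1: an integral formula.* Let $x=\cos\theta$. Cut the plane along the rays $\{te^{\pm\mathrm i\theta}:t\ge1\}$, and define

$$R=(1-\zeta e^{-\mathrm i\theta})^{1/2}(1-\zeta e^{\mathrm i\theta})^{1/2}$$

with principal square roots. We have

$$(1-\zeta)^2-R^2=-2\zeta(1-x),\qquad(1+\zeta)^2-R^2=2\zeta(1+x). \tag{3.3}$$

Neither $1-\zeta+R$ nor $1+\zeta+R$ takes a value $t\le0$, even on the edges of the cuts. Indeed, squaring $R=t-1\pm\zeta$ gives a nondegenerate real linear equation for $\zeta$, so $\zeta$ would be real. For real $\zeta$ we have $R>0$, and (3.3) shows that both quantities are positive. Thus (2.3), with principal powers, continues $G$ analytically to the cut plane.

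Near the two branch points, $G$ grows at most like the inverse square root of the distance. At infinity, (3.3) shows that $|1\mp\zeta+R|$ lies between a positive constant depending on $\theta$ and $C|\zeta|$. Hence $G=O(|\zeta|^{a-1})$ for fixed $\theta$.

Since $j>a$, we may deform Cauchy's integral for the $j$th Taylor coefficient onto the cuts. The two cuts give conjugate contributions, so

$$P_j(\cos\theta)=\operatorname{Re}\Big(e^{-\mathrm ij\theta}\int_0^\infty e^{-ju}D(u,\theta)\,du\Big),\qquad D=\frac{G_+-G_-}{\pi\mathrm i}. \tag{3.4}$$

Here $G_\pm$ is the expression (2.3) at $\zeta=e^{u+\mathrm i\theta}$, with

$$R=\mp\mathrm i\,(e^u-1)^{1/2}(1-e^{u+2\mathrm i\theta})^{1/2}.$$

*Step 2: a bound for complex $u$.* With $\zeta=e^{u+\mathrm i\theta}$ we have

$$R^2=\zeta^2(1-e^{-u})(1-e^{-u-2\mathrm i\theta}).$$

This has no zero in $\operatorname{Re}u>0$. By (3.3), neither do $1-\zeta\pm R$ and $1+\zeta\pm R$. So $D$ continues analytically to that half-plane.

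Let $|\arg u|\le\pi/4$. Then

$$|\zeta|^2|1-e^{-u}|\ge\operatorname{Re}u\ge|u|/\sqrt2.$$

Also $|1-e^{-u-2\mathrm i\theta}|\ge c\sin\theta$. To see this, use the lower bound $2\sin\theta-|u|$ if $|u|\le\sin\theta$, and the lower bound $1-e^{-\operatorname{Re}u}$ otherwise. Therefore

$$|R|^{-1}\le C\big(|u|\,\theta(\pi-\theta)\big)^{-1/2}.$$

Next, $|1-\zeta|\le|\zeta|(|u|+\theta)$, and (3.3) gives $|R|\le|1-\zeta|+|\zeta|\theta$. So both numbers $|1-\zeta\pm R|$ are at most $3|\zeta|(|u|+\theta)$. Their product is at least $c|\zeta|\theta^2$, so both are at least $c\theta^2/(|u|+\theta)$.

Since $\theta\ge1/M$, the ratios $|1-\zeta\pm R|/\theta$ and their reciprocals are at most $Ce^{|u|}(1+M|u|)$. The same argument applies to $|1+\zeta\pm R|/(\pi-\theta)$. Consequently

$$|D(u,\theta)|\le CW(\theta)\,|u|^{-1/2}e^{a|u|}(1+M|u|)^a. \tag{3.5}$$

*Step 3: quadrature.* Put $u=e^t/M$ and $\Psi(t)=ue^{-ju}D(u,\theta)$. The integral in (3.4) equals $\int_{\mathbb R}\Psi$. Let $|\operatorname{Im}t|\le\pi/4$ and $v=e^{\operatorname{Re}t}$. Since $j\ge M\ge4a$, (3.5) gives

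$$|\Psi(t)|\le CM^{-1/2}W(\theta)\,v^{1/2}(1+v)^ae^{-v/\sqrt2+v/4}\le CM^{-1/2}W(\theta)\,e^{-|\operatorname{Re}t|/2}.$$

Taking $j=M$ proves (3.1).

We use the following bound [14, Theorem 5.1]. Suppose a function is analytic in $|\operatorname{Im}t|<b$, tends to zero uniformly at infinity, and has $L^1$-norm at most $\mathcal M$ on each horizontal line. Then the trapezoidal rule with step $1/\ell$ has error at most $2\mathcal M/(e^{2\pi b\ell}-1)$.

Apply this to $\Psi$ with $b=\pi/4$. The terms with $|i|>\ell^2$ contribute at most $Ce^{-\ell/2}M^{-1/2}W(\theta)$, and (3.2) follows. □

The next lemma is the main structural result. Its essential feature is that when about $\mu$ degrees share one frequency, the corresponding term carries the factor $\mu^{-1/2}$.

**Lemma 3.2.** *Let $0<\eta\le1/2$ and let $I$ be a window. There is a family of $O(\log^{5d}(n/\eta))$ terms, indexed by $r$. Each term consists of numbers $\lambda_r>0$ and $\mu_r\ge1$, a box $J_r\subset\Lambda$, a map $k_r:J_r\to\mathbb Z_q^d$, and functions $A_r,B_r$ of modulus at most $1$. They have the following properties.*

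*(a) For all $j\in\Lambda$ and all admissible $(y,\theta)$,*

$$\Big|\sqrt{m_I}\,p_j(\theta)-\sum_{r:\,j\in J_r}\frac{\lambda_r}{\sqrt{\mu_r}}\,A_r(j)\,B_r(y,\theta)\,e\Big(-\frac{k_r(j)\cdot y}{q}\Big)\Big|\le\eta. \tag{3.6}$$

*(b) For every $j$, we have $\sum_{r:\,j\in J_r}\lambda_r\le C$.*

*(c) Each fiber of $k_r$ has at most $C\mu_r$ elements and can be listed in $O(\mu_r)$ operations. Each value of $A_r$, $B_r$ or $k_r$ costs $O(\log(n/\eta))$ operations.*

*Proof.* First let $d=1$. Split $\Lambda$ into its intersections with the blocks $[M,2M)$, where $M=2^iM_0<n$ and $i\ge0$, and with the initial block $[0,M_0)$. For the initial block put $M=M_0$. There are $O(\log n)$ blocks.

Fix a block $J$ and an integer $\ell\ge1$. We construct $O(\ell^4)$ terms with $J_r=J$ and error at most $Ce^{-\ell/2}$. We describe a left window. A right window is handled in the same way, using the symmetry in (2.1) in Case 1.

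*Case 1: $J$ is the initial block, or $M|I|<2$.* Then $M|I|\le C$, so $M\sin(\theta/2)\le C$ on $I$. By (2.1) and $\alpha+1>0$,

$$\sqrt{m_I}\,\gamma_jP_j(1)\le CM^{-1/2}(M|I|)^{\alpha+1}\le CM^{-1/2}.$$

Write the $r$th summand of (2.2) as

$$\frac{(-j)_r(j+\alpha+\beta+1)_r}{(\alpha+1)_r\,r!\,M^{2r}}\cdot\Big(M\sin\frac\theta2\Big)^{2r}.$$

The first factor depends only on $j$, vanishes for $r>j$, and has modulus at most $C^r/r!$. The second depends only on $\theta$ and is at most $C^r$.

Keep the summands with $r\le\ell$. After normalization they are terms with $\mu_r=M$, $k_r\equiv0$ and $\lambda_r=C^{r+1}/r!$. The omitted tail is at most $Ce^{-\ell}$.

*Case 2: $J$ is not the initial block and $M|I|\ge2$.* The window that touches $0$ has length at most $\pi/(2n)$, so it does not occur here. Hence $|I|\le\theta\le2|I|$ on $I$. Lemma 3.1 applies, and

$$\sqrt{m_I}\,W(\theta)\le C|I|^{1/2}.$$

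Multiply (3.2) by $\sqrt{m_I}\,\gamma_j$, and split $e^{-ju_i}=e^{-(j-M)u_i}e^{-Mu_i}$. By (2.1) and (3.1), up to an error of $Ce^{-\ell/2}$, the function $\sqrt{m_I}\,p_j(\theta)$ is the real part of

$$|I|^{1/2}e^{-\mathrm ij\theta}\sum_{|i|\le\ell^2}\lambda_i'A_i'(j)B_i'(\theta),\qquad\lambda_i'=C\ell^{-1}e^{-|i|/(2\ell)}.$$

Here $|A_i'|,|B_i'|\le1$ and $\sum_i\lambda_i'\le C$.

Write $j|I|/(2\pi)=k(j)+\chi(j)$, with $k(j)$ an integer and $0\le\chi(j)<1$. By (2.5),

$$e^{-\mathrm ij\theta}=e^{-\mathrm ijt_I}\cdot e\Big(-\frac{k(j)y}{q}\Big)\cdot\exp\Big(-2\pi\mathrm i\,\chi(j)\frac yq\Big)\cdot\exp\Big(-\mathrm i\,\frac jn\,\rho\Big).$$

Replace each of the last two factors by its Taylor polynomial of degree $\ell$. The quantities $\chi(j)$, $y/q$, $j/n$ and $\rho$ have modulus at most $1$. So this separates $j$ from $(y,\theta)$, multiplies the total weight by at most $e^{2\pi+1}$, and adds an error of at most $Ce^{-\ell}$.

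Finally, write the real part as half the sum of the expression and its conjugate. We obtain $O(\ell^4)$ terms with $\mu_r=1/|I|$ and $k_r=\pm k \bmod q$. Since $0\le k(j)<q$, each fiber is an interval of at most $2\pi/|I|+1$ integers.

Choosing $\ell=O(\log(1/\eta))$ proves the lemma for $d=1$. In particular, $\sqrt{m_I}\,|p_j|\le C$ on $I$.

For general $d$, multiply the $d$ univariate representations, each taken with accuracy $\eta/C$. The numbers $\lambda_r,\mu_r$ and the functions $A_r,B_r$ multiply, and the fibers are Cartesian products. □

### 3.2. Estimation of Fourier coefficients

Suppose that for each $y\in\mathbb Z_q^d$ we can draw independent copies of a complex random variable $\xi(y)$. Put

$$F(k)=q^{-d}\sum_y\mathbb E\,\xi(y)\;e(-k\cdot y/q),\qquad k\in\mathbb Z_q^d.$$

Let $H$ be any number with

$$q^{-d}\sum_y\mathbb E|\xi(y)|^2\le H^2.$$

Parseval's identity gives $\sum_k|F(k)|^2\le H^2$.

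Let $\mathcal V$ consist of $0$ and the vectors $2^i\mathbf e_l$, where $0\le i\le\lceil\log_2q\rceil$ and $\mathbf e_1,\dots,\mathbf e_d$ are the coordinate vectors. For $0<\tau\le1$, let $N$ be the least power of two with $N\ge10^4|\mathcal V|\tau^{-2}$.

**Lemma 3.3.** *Assume $N\le q$, and let $T$ be odd. There is a procedure that reads $\xi$ along $T|\mathcal V|$ random arithmetic progressions of length $N$. It returns a vector $\widetilde F$ with at most $TN$ nonzero entries such that*

$$\max_k|\widetilde F(k)-F(k)|\le2\tau H$$

*with probability at least $1-q^de^{-T/8}$. This remains true if every value read is perturbed arbitrarily by at most $\tau H/20$. The progressions do not depend on $\xi$, and $H$ need not be known. The cost is $O(TN(T+\log^2q))$.*

*Proof.* We describe one trial. Choose $y_0,y_1\in\mathbb Z_q^d$ independently and uniformly. For each $v\in\mathcal V$, use one FFT to compute

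$$V_b(v)=\frac1N\sum_{t=0}^{N-1}\xi(y_0+v+ty_1)\,e(-bt/N),\qquad b\in\mathbb Z_N.$$

Let $K(u)=N^{-1}\sum_{t=0}^{N-1}e(tu)$. Let $b(k)$ be an integer nearest to $Nk\cdot y_1/q$, taken modulo $N$, and put

$$K_k=K\big(k\cdot y_1/q-b(k)/N\big).$$

Then $|K_k|\ge2/\pi$.

*Isolation.* Fix $k$, and ignore the perturbations for now. Given $y_0$ and $y_1$, the mean of $V_{b(k)}(v)$ is

$$\sum_{k'}F(k')\,e\big(k'\cdot(y_0+v)/q\big)\,K\big(k'\cdot y_1/q-b(k)/N\big).$$

The fluctuation about this mean has second moment at most $H^2/N$, because the draws are independent and each label is uniform. Given $y_1$, the summands above are orthogonal functions of $y_0$.

Let $\langle u\rangle$ denote the distance from $u$ to $\mathbb Z$. For $|u_0|\le1/(2N)$ we have

$$|K(u+u_0)|\le\min\{1,(N\langle u\rangle)^{-1}\}.$$

If $k'\ne k$, then $(k'-k)\cdot y_1$ is uniform in $\mathbb Z_q$, because $q$ is prime. So the kernel factor of $k'$ has mean square at most $1/q+4/N\le5/N$. Therefore

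$$\mathbb E\,\big|V_{b(k)}(v)-F(k)K_k\,e\big(k\cdot(y_0+v)/q\big)\big|^2\le6H^2/N.$$

By Chebyshev's inequality, all $|\mathcal V|$ of these deviations are at most $\tau H/20$ with probability at least $3/4$. Call such a trial *good for $k$*. In a good trial the perturbed values satisfy

$$\big|V_{b(k)}(v)-F(k)K_k\,e\big(k\cdot(y_0+v)/q\big)\big|\le\tau H/10,\qquad v\in\mathcal V. \tag{3.7}$$

*Location.* For every $b$ and every coordinate $l$, put

$$\phi_i=\frac{\arg V_b(2^i\mathbf e_l)-\arg V_b(0)}{2\pi},\qquad\arg0:=0.$$

Let $\psi_0=\phi_0$, and let $\psi_i$ be a point of $2^{-i}(\phi_i+\mathbb Z)$ nearest to $\psi_{i-1}$. Multiply the last $\psi_i$ by $q$, round, and reduce modulo $q$. This defines the $l$th coordinate of a candidate $k^b$.

Suppose that (3.7) holds, $|F(k)|>\tau H$, and $b=b(k)$. The relative errors in (3.7) are at most $\pi/20$, so

$$\langle\phi_i-2^ik_l/q\rangle\le1/8.$$

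By induction, $\langle\psi_i-k_l/q\rangle\le2^{-i}/8$. Indeed, the correct point of $2^{-i}(\phi_i+\mathbb Z)$ is within $\frac38\,2^{-i}$ of $\psi_{i-1}$, so it is the nearest one. Hence $k^b=k$.

*Estimation.* Whenever $k=k^b$ satisfies $b(k)=b$, the trial assigns to $k$ the value

$$V_b(0)\big/\big(K_k\,e(k\cdot y_0/q)\big).$$

All other frequencies receive $0$.

Consider a trial that is good for $k$. If $k$ is assigned a value, (3.7) bounds its error by $\pi\tau H/20$. If not, the location step shows that $|F(k)|\le\tau H$. In both cases the error is at most $\tau H$.

Run $T$ independent trials, and take coordinatewise medians of the real and imaginary parts. By Hoeffding's inequality, more than half of the trials are good for $k$, except with probability $e^{-T/8}$. A union bound over $k$ gives the error estimate. The FFTs, the decoding and the medians have the stated cost. □

### 3.3. Estimation of the Jacobi coefficients of the residual

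Let $1\le s\le n^d$, $0<\varepsilon\le1$ and $0<\delta\le1/2$, and let $L$ be as in (1.3). For large constants $C_1,C_2$, put

$$\tau=\frac{\varepsilon}{C_1\sqrt{s\,n_w}},\qquad\eta=\frac{\varepsilon\delta}{C_1s\,n_w},\qquad Q=\lceil C_2n\tau^{-4}\rceil.$$

Let $q$ be a prime in $[Q,2Q]$. Then $\eta\le\tau$, and both $\log q$ and $\log(n/\eta)$ are $O(L)$. Moreover, $s\le N\le C\tau^{-2}\log q\le q$ when $C_2$ is large.

**Lemma 3.4.** *Let $f\in L^2(\nu)$, let $g\in\Sigma_s$ be given by its nonzero coefficients, and put $h=f-g$. Steps 1–4 of Algorithm 1.1 can be carried out with $O(s\varepsilon^{-2}L^{2d+3})$ samples and $O(s\varepsilon^{-2}L^{7d+5})$ operations. The sample points do not depend on $f$ or $g$. With probability at least $1-\delta^2/4$, the output satisfies*

$$3\sqrt s\,\max_{j\in\Lambda}|z_j-c_j(h)|\le\frac\varepsilon2\|h\|+\frac\delta8\|f\|.$$

*Proof. The auxiliary signals.* Write $\|h\|_I$ for the norm of $h$ on the window $I$. For each term $r$ of this window, sampling at $y$ defines the random variable

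$$\xi_r(y)=m_I^{-1/2}\,\omega(y)\,h(\theta)\,B_r(y,\theta).$$

Let $F_r$ be its Fourier coefficients, as in Section 3.2. For uniform $y$, (2.6) gives

$$\mathbb E|\xi_r|^2\le m_I^{-1}\,\mathbb E\big[\omega^2|h|^2\big]\le C\|h\|_I^2.$$

Also $c_j(h)=\sum_I\mathbb E[\omega\,h\,p_j]$. Substituting (3.6) and using the Cauchy–Schwarz inequality, we obtain

$$\Big|c_j(h)-\sum_I\sum_{r:\,j\in J_r}\frac{\lambda_r}{\sqrt{\mu_r}}A_r(j)F_r(k_r(j))\Big|\le C\eta\sum_I\|h\|_I. \tag{3.8}$$

We apply Lemma 3.3 to every $\xi_r$, with an odd $T=O(L)$. All terms of one window share the same progressions and the same sample points.

*Evaluation of the residual.* Consider one progression $y^{(t)}=y'+ty_1$, $0\le t<N$, with sample points $\theta^{(t)}$. By (3.6), the number $\sqrt{m_I}\,g(\theta^{(t)})$ is within $\eta\|c(g)\|_1$ of

$$\sum_r\frac{\lambda_r}{\sqrt{\mu_r}}B_r(y^{(t)},\theta^{(t)})\sum_{j\in J_r}c_j(g)A_r(j)\,e\Big(-\frac{k_r(j)\cdot y^{(t)}}q\Big).$$

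Each inner sum has the form $\sum_jv_j\,e(-u_jt)$, with at most $s$ summands, real $u_j$, and $|v_j|\le|c_j(g)|$.

We evaluate it by the method of [15]. Write $Nu_j=b_j+\chi_j$ with $b_j\in\mathbb Z$ and $0\le\chi_j<1$, and expand $e(-\chi_jt/N)$ in its Taylor series. Each Taylor term needs one FFT of length $N$. With $O(L)$ terms we get all $N$ values to within $\eta\sum_j|v_j|$, in $O(NL^2)$ operations.

By Lemma 3.2(b), the total error in $\sqrt{m_I}\,g(\theta^{(t)})$ is at most $C\eta\|c(g)\|_1\le C\eta\sqrt s\,\|g\|$. By (2.6), the error in each value of $\xi_r$ obeys a bound of the same form. So Lemma 3.3 applies with

$$H=H_I:=C\big(\|h\|_I+\eta\tau^{-1}\sqrt s\,\|g\|\big).$$

There are $O(L^{6d})$ pairs $(I,r)$. For a suitable $T=O(L)$, a union bound shows that, with probability at least $1-\delta^2/4$,

$$|\widetilde F_r(k)-F_r(k)|\le2\tau H_I\quad\text{for all }I,r,k.$$

*Pruning and assembly.* Let $F_r^*$ keep the $\lfloor(\mu_r\tau^2)^{-1}\rfloor$ entries of $\widetilde F_r$ of largest modulus, or all entries if there are fewer.

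Suppose a nonzero entry $\widetilde F_r(k)$ is discarded. Counting that entry, more than $(\mu_r\tau^2)^{-1}$ entries have modulus at least $|\widetilde F_r(k)|$. By Parseval's identity, $|F_r|\le\sqrt{\mu_r}\,\tau H_I$ at one of them. Hence $|\widetilde F_r(k)|\le(\sqrt{\mu_r}+2)\tau H_I$. It follows that

$$|F_r^*(k)-F_r(k)|\le5\sqrt{\mu_r}\,\tau H_I\quad\text{for all }k.$$

Define

$$z_j=\sum_I\sum_{r:\,j\in J_r}\frac{\lambda_r}{\sqrt{\mu_r}}A_r(j)F_r^*(k_r(j)). \tag{3.9}$$

The factors $\sqrt{\mu_r}$ cancel in the error. By (3.8), Lemma 3.2(b) and $\sum_I\|h\|_I\le\sqrt{n_w}\,\|h\|$,

$$|z_j-c_j(h)|\le C\tau\sum_IH_I\le C\big(\tau\sqrt{n_w}\,\|h\|+\eta n_w\sqrt s\,\|g\|\big)=\frac{C\varepsilon}{C_1\sqrt s}\big(\|h\|+\delta\|g\|\big).$$

The constant $C$ does not depend on $C_1$. Since $\|g\|\le\|f\|+\|h\|$, the asserted bound follows when $C_1$ is large.

*Cost.* We have $\tau^{-2}=O(s\varepsilon^{-2}L^d)$ and $N=O(L\tau^{-2})$. Each of the $O(L^d)$ windows uses $O(L^2)$ progressions, which gives the number of samples.

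For each of the $O(L^{6d})$ pairs $(I,r)$, the residual evaluation and Lemma 3.3 cost $O(NL^4)$ operations. By Lemma 3.2(c) and the pruning, the pair contributes to at most $C\tau^{-2}$ entries of $z$, and these can be listed directly. Computing and merging the contributions therefore fits within the same bound. The total is $O(s\varepsilon^{-2}L^{7d+5})$. □

### 3.4. The error and the cost of the WFP method

**Theorem 3.1.** *Fix $\alpha,\beta>-1$ and $d\ge1$. Let $\nu$ be the Jacobi measure or its $n$-point Gauss rule in each of the $d$ variables. Let $n\ge2$, $1\le s\le n^d$, $0<\varepsilon\le1$ and $0<\delta\le1/2$, and put $L=\log(n/(\varepsilon\delta))$.*

*For each $f\in L^2(\nu)$, with probability at least $1-\delta$, Algorithm 1.1 returns $g\in\Sigma_s$ with*

$$\|f-g\|\le(1+\varepsilon)\,\sigma_s(f)+\delta\|f\|.$$

*It evaluates $f$ at $O(s\varepsilon^{-2}L^{2d+4})$ random points, which can be drawn in advance. It uses $O(s\varepsilon^{-2}L^{7d+6})$ operations in the model of Section 2.2.*

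*Proof.* Random search with the Miller–Rabin test finds the prime $q$ in $O(L^4)$ operations, except with probability $\delta/2$.

Each iteration uses fresh samples, so Lemma 3.4 applies conditionally on the current $g$. There are $\lceil\log_2(2/\delta)\rceil\le2/\delta$ iterations. Hence the lemma's conclusion holds in all of them, except with probability $\delta/2$. The number of iterations is $O(L)$, which gives the cost bounds.

Consider one iteration, and write $c=c(f)$. The vector $\tilde c=c(g)+z$ satisfies

$$E:=\max_j|\tilde c_j-c_j|=\max_j|z_j-c_j(f-g)|.$$

Let $S$ and $S'$ index $s$ largest entries, in modulus, of $c$ and of $\tilde c$. The sets $S\setminus S'$ and $S'\setminus S$ have equal size. For $i\in S\setminus S'$ and $j\in S'\setminus S$ we have $|c_i|\le|c_j|+2E$. Thus

$$\|c_{S\setminus S'}\|_2\le\|c_{S'\setminus S}\|_2+2\sqrt s\,E.$$

Since $\|c_{S'\setminus S}\|_2\le\sigma_s(f)$, it follows that

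$$\Big\|f-\sum_{j\in S'}c_jp_j\Big\|^2=\sigma_s(f)^2+\|c_{S\setminus S'}\|_2^2-\|c_{S'\setminus S}\|_2^2\le\big(\sigma_s(f)+2\sqrt s\,E\big)^2.$$

The next iterate is $g'=\sum_{j\in S'}\tilde c_jp_j$. By Lemma 3.4,

$$\|f-g'\|\le\sigma_s(f)+3\sqrt s\,E\le\sigma_s(f)+\frac\varepsilon2\|f-g\|+\frac\delta8\|f\|.$$

Starting from $g=0$, the final error is therefore at most

$$\frac{\sigma_s(f)+\delta\|f\|/8}{1-\varepsilon/2}+\frac\delta2\|f\|\le(1+\varepsilon)\,\sigma_s(f)+\delta\|f\|.\qquad\square$$

**Remark 3.1.** Suppose $f\in\Sigma_s$ has exactly $s$ nonzero coefficients, each of modulus greater than $\delta\|f\|$. Then Theorem 3.1 recovers the support exactly, even if the degrees are consecutive.

**Remark 3.2.** In the discrete model with $d=1$, the matrix $U=(\sqrt{w_i}\,p_j(x_i))_{i,j}$ is the orthogonal Jacobi transform of [8]. Given access to the entries of $Uc$ for an arbitrary $c\in\mathbb C^n$, the theorem returns, with probability at least $1-\delta$, an $s$-sparse $\hat c$ with

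$$\|c-\hat c\|_2\le(1+\varepsilon)\min_{\|c'\|_0\le s}\|c-c'\|_2+\delta\|c\|_2.$$

This is the form of guarantee known for the sparse Fourier transform [4].

**Remark 3.3.** For fixed $\varepsilon$, the running time is optimal up to logarithmic factors, because the output can have $s$ terms. The powers of $L$ have not been optimized, and we do not analyze floating-point rounding. The guarantee holds for each given $f$. By contrast, the coherence and restricted isometry conditions of [1, 2] serve all sparse polynomials with one sample set.

## 4. Reconstruction of Sparse Hermite and Laguerre Polynomials

In this section $p_j$ are the orthonormal Hermite polynomials, or the orthonormal Laguerre polynomials with a fixed parameter $\alpha>-1$, with positive leading coefficients. The measure $\nu$ is the weight or its $n$-point Gauss rule. The recurrence is

$$xp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1}.$$

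Its coefficients, and a scale $X_m$ used below, are as follows.

| Family | Weight | $a_j$ | $b_j$ | $X_m$ |
|---|---|---|---|---|
| Hermite | $e^{-x^2}$ on $\mathbb R$ | $\sqrt{j/2}$ | $0$ | $\sqrt{2m}$ |
| Laguerre | $x^\alpha e^{-x}$ on $(0,\infty)$ | $\sqrt{j(j+\alpha)}$ | $2j+\alpha+1$ | $4m$ |

A sparse polynomial with degrees near $m$ can concentrate in a narrow region near $|x|=X_m$. This region moves with $m$, so an algorithm has to search for it.

**Lemma 4.1.** *Let $\Gamma$ be larger than a constant depending only on the family. Let $k=\lfloor s/3\rfloor$ satisfy $k^2\ge2\Gamma$, and let $n\ge s^3$. For every integer $m\in[n/4,n/2]$ there is $f_m\in\Sigma_s$ with $\|f_m\|=1$ whose norm outside*

$$E_m=\{x:\ X_m(1-\Gamma/k^2)<|x|<X_m(1+\Gamma/k^2)\}$$

*is at most $5/\Gamma$.*

*Proof.* Let $\mathcal J$ be the tridiagonal recurrence matrix restricted to degrees at most $m+3k$. All polynomials below have degree at most $m+3k<n$. So their norms equal the Euclidean norms of their coefficient vectors in both models, and the multiplications by $x$ are represented exactly by $\mathcal J$.

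Let $v$ be the normalization of

$$\sum_{i=1}^k\sin\Big(\frac{\pi i}{k+1}\Big)p_{m+i}.$$

Its coefficients are nonnegative, and the products of consecutive coefficients sum to $\cos(\pi/(k+1))$. Since $k/m\le k^{-2}$, this fact and the row sums of $\mathcal J$ give a constant $C_0$ with

$$\langle\mathcal Jv,v\rangle\ge X_m(1-C_0/k^2),\qquad\|\mathcal J\|\le X^*:=X_m(1+C_0/k^2).$$

Apply Markov's inequality to $X^*-\lambda$ under the spectral measure of $v$. At least half of this measure lies on eigenvalues $\lambda\ge X_m(1-3C_0/k^2)$.

Assume $\Gamma\ge6C_0$, and put $X_\pm=X_m(1\pm\Gamma/k^2)$. For those eigenvalues, $\lambda/X_-\ge1+\Gamma/(2k^2)$. Also $X_+/X^*\ge1+\Gamma/(2k^2)$.

Let $T_k$ be the Chebyshev polynomial, and set $\varphi(x)=T_k(x/X_-)\,v(x)$. By the recurrence, $\varphi$ has at most $3k\le s$ terms. Convexity gives $T_k(1+t/k^2)\ge1+t$ for $t\ge0$. Hence

$$\|\varphi\|=\|T_k(\mathcal J/X_-)v\|\ge\frac{\Gamma}{2\sqrt2}\ge\frac\Gamma3.$$

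On $|x|\le X_-$ we have $|\varphi|\le|v|$. So the norm of $\varphi$ there is at most $1\le3\|\varphi\|/\Gamma$.

On $|x|\ge X_+$ we have $|T_k(x/X^*)|\ge\Gamma/2$, whereas

$$\|T_k(x/X^*)\varphi\|=\|T_k(\mathcal J/X^*)\varphi\|\le\|\varphi\|.$$

So the norm of $\varphi$ there is at most $2\|\varphi\|/\Gamma$. Take $f_m=\varphi/\|\varphi\|$. □

**Theorem 4.1.** *Consider the Hermite system or a fixed Laguerre system, in either model. For every $A\ge1$ there are $c,s_0>0$ such that the following holds for $s\ge s_0$ and $n\ge s^3$.*

*Suppose that an algorithm, possibly randomized and adaptive, reads at most $\mathcal Q$ values of its input. Suppose also that, for each square integrable $f$, with probability at least $2/3$ it returns $g$ satisfying*

$$\|f-g\|\le A\,\sigma_s(f)+\tfrac14\|f\|.$$

*Then $\mathcal Q\ge cs^2$.*

*Proof.* Fix $\Gamma$ as in Lemma 4.1, so large that $5A/\Gamma\le(1-5/\Gamma)/4$. Put $h_m=f_m\mathbf 1_{E_m}$. Then $\sigma_s(h_m)\le5/\Gamma$ and $\|h_m\|\ge1-5/\Gamma$. So a successful output for $h_m$ lies within $\|h_m\|/2$ of $h_m$.

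Choose values of $m\in[n/4,n/2]$ with spacing $\lceil C\Gamma n/k^2\rceil$, where $C$ is large. The corresponding sets $E_m$ are disjoint. For large $s$, their number $\mathcal N$ is at least $c's^2$, with $c'$ depending on $\Gamma$. The functions $h_m$ are then nonzero and orthogonal, so no output is successful for two of them.

Fix the random choices of the algorithm and run it on the zero function. Its queries meet at most $\mathcal Q$ of the sets $E_m$. For every other $m$, the run on $h_m$ is identical, and the common output is successful for at most one such $m$. Thus at most $\mathcal Q+1$ of the $\mathcal N$ inputs are handled successfully.

Averaging over the random choices gives $\mathcal Q+1\ge2\mathcal N/3$. □

**Remark 4.1.** Take $n=s^3$ in Theorem 4.1. Together with Theorem 3.1, it shows that among the Jacobi, Laguerre and Hermite families, exactly the Jacobi families admit the guarantee (1.2) from $s\operatorname{polylog}n$ samples, for fixed $\varepsilon$ and fixed $\delta\le1/4$.
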